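# Large-Sample Theory for Optimal Near/Far Matching: Locality, a Threshold for Strengthening, and the Order of the Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous instrumental variable (IV) is commonly strengthened by pairing subjects who have similar covariates and well-separated IV doses, while an optimal non-bipartite matching algorithm discards a fixed share of the sample. Large-sample results for this design have assumed that the covariates are matched exactly, or that the matched samples converge. In this article we analyze the algorithm itself. First, we prove that optimal non-bipartite matching with a price for discarding is local. The chance that removing one subject changes a distant pair decays exponentially with distance, in every dimension and at every sampling density. Second, we find an explicit threshold for the fraction of the sample that can be retained. Below it, the matched samples converge and have the same limiting covariate distribution. Above it, the pairs stay far apart, and the Wald estimator can be inconsistent even with a valid IV. Third, we show that below the threshold the bias due to inexact matching on $p$ continuous covariates has order $N^{-2/p}$, the square of the within-pair distance, and that this order cannot be improved. The usual paired inference is therefore valid for $p\le 3$ and can fail for every $p\ge 4$.

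## 1 Introduction

### 1.1 Near/far matching in instrumental variable studies

Baiocchi et al. (2010) studied neonatal intensive care units (NICUs) using excess travel time to a high-level NICU as an IV. They paired mothers with similar covariates whose travel times differed by a prescribed amount. To find such pairs they applied optimal non-bipartite matching (Lu et al., 2001, 2011) with "sinks", which let the algorithm choose half of the sample to discard. This design is known as near/far matching.

Heng et al. (2019) asked whether strengthening an IV in this way helps. They decomposed the limiting bias of the Wald estimator into a term due to residual covariate imbalance and a term due to unmeasured confounding. Their formula rests on two assumptions about the algorithm, namely that the distributions and the sample means of the matched groups converge. They also warned that strengthening may worsen the imbalance, and left its size undetermined.

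Three questions are therefore open. Does the algorithm converge, and to which population? How much strengthening can it bear? When is the imbalance small enough for the usual paired analysis?

### 1.2 Problems with analyzing an optimal match

For matching with replacement, each subject's match depends on its nearest neighbors, and the large-sample theory is well developed (Abadie and Imbens, 2006). Without replacement, one subject can displace a second, who displaces a third, and so on through the sample.

Work on this case has concentrated on binary treatments. Sävje (2022) showed that the estimator can be inconsistent when controls are locally scarce. Guo and Rothenhäusler (2023) showed that inexact matching can invalidate randomization tests. Jin (2026) studies when optimal matching of treated subjects to controls gives enough balance for unadjusted inference. That work uses the fact that, under squared distance, the displacement from a subject to its partner is a gradient of the optimal cost, and we use this identity too.

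These problems are bipartite, so each subject's role is fixed in advance. In near/far matching a subject may be "near" or "far" depending on its partner, and the graph of permitted pairs has odd cycles. The imbalance is then not a sum of gradients with fixed signs, and the chains of displacements must be controlled directly.

The results on such chains that we know of concern independent edge weights. They cover sparse random graphs (Gamarnik et al., 2006), uniqueness of the optimum on lattices (Krishnan and Ray, 2024), and graphs that are locally tree-like or have degree at most three (Lam and Sen, 2025). Distances between random points are dependent, and the graph they define has many short cycles and unbounded degrees.

### 1.3 An optimal match is global, but its dependence is local

We have three objectives. First, we prove an exponential bound on the reach of a chain of displacements (Theorem 1). This is the main result, and the others are built on it. Second, we identify the limiting matched population and the threshold beyond which close matching is impossible (Theorem 2). This verifies the two assumptions of Heng et al. (2019) below the threshold. Third, we determine the order of the imbalance and its consequences for inference (Theorem 3 and Corollary 1). All proofs are in the Supplementary Material.

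## 2 Review: near/far matching with sinks

### 2.1 The matching algorithm

Let $O_1,\dots,O_N$ be i.i.d. Each $O_n$ contains covariates $X_n\in\mathbb R^p$, an IV dose $Z_n\in\mathbb R$, a treatment $D_n$, an outcome $R_n$, and possibly unmeasured variables. Fix a dose caliper $\Lambda>0$. Two subjects are *compatible* if their doses differ by at least $\Lambda$. In a compatible pair, the subject with the smaller dose is *near*, indexed $T$, and the other is *far*, indexed $C$.

Fix a retained fraction $q\in(0,1)$ and let $I=\lfloor qN/2\rfloor$. The *near/far match* $\mathcal M_N$ consists of the $I$ disjoint compatible pairs that minimize
$$\sum_{i=1}^I |X_{Ti}-X_{Ci}|^2 .$$
It is computed by adding $N-2I$ sinks. A squared Mahalanobis distance with a fixed matrix is covered by a linear change of coordinates.

We also use a *priced* version. For $r>0$, let $\mathcal M(r)$ maximize $\sum_i (r^2-|X_{Ti}-X_{Ci}|^2)$ over collections of disjoint compatible pairs of any size. If $\mathcal M(r)$ has $I$ pairs, then it equals $\mathcal M_N$.

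### 2.2 Sampling assumptions

Let $\nu$ be the law of $Z$.

**Condition 1.** For some constant $A\ge1$:

1. The support $\mathcal X$ of $X$ is compact and convex, with nonempty interior.
2. $(X,Z)$ has a density $\lambda(x,z)$ with respect to $dx\,\nu(dz)$ that lies in $[1/A,A]$ and is $A$-Lipschitz in $x$.
3. For every $z$ in a set $\mathcal Z$ with $\nu(\mathcal Z)=1$, the doses compatible with $z$ have $\nu$-measure at least $1/A$.

Part 2 is an overlap condition. Part 3 holds, for example, whenever the support of $Z$ has diameter greater than $2\Lambda$.

## 3 Optimal non-bipartite matching is local

Rescale the covariates so that $r=1$. A *configuration* $G$ is a finite set of points $a=(x_a,z_a)$. A point lies in a subset of $\mathbb R^p$ if its covariate does, and $\mathbb B(x,s)$ denotes an open ball. A compatible pair $ab$ has weight $1-|x_a-x_b|^2$. Let $W(G)$ be the largest total weight of a matching, and let $M(G)$ attain it.

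Call $G$ *generic* if distinct matchings have distinct weights. Random configurations are almost surely generic, because the difference of two such weights is a nonzero polynomial in the covariates. In a generic configuration $M(G)$ is unique and its pairs have length less than 1. For $v\in G$, the symmetric difference $M(G)\triangle M(G-v)$ is a single path starting at $v$, possibly with no edges. We call it the *alternating path of $v$*. It contains every subject whose partner changes when $v$ is removed.

**Theorem 1 (Exponential locality).** *Let $\Omega\subset\mathbb R^p$ be convex, with $\operatorname{vol}\{\Omega\cap\mathbb B(x,1/2)\}\ge 1/A$ for every $x\in\Omega$, and let $\nu$ satisfy part 3 of Condition 1. Let $\rho:\mathbb R^p\to\mathbb R$ be 1-Lipschitz, and suppose that $\Omega_L=\Omega\cap\{0<\rho<L\}$ is bounded. Let $G$ be almost surely generic and consist of*

- *a Poisson process on $\Omega_L\times\mathcal Z$ whose intensity has density in $[1/A,A]$ with respect to $dx\,\nu(dz)$, and*
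- *any fixed configuration in $(\Omega\setminus\Omega_L)\times\mathcal Z$ that includes a point $v$ with $\rho(x_v)\le0$.*

*Then*
$$P\big(\text{the alternating path of } v \text{ meets } \{\rho\ge L\}\big)\le Ce^{-cL},$$
*where $C,c>0$ depend only on $p$ and $A$.*

The typical choice is $\rho(x)=|x-x_v|$. The constant $A$ may be arbitrarily large, so the theorem applies when every subject has many acceptable partners and the graph percolates. The proof does not use $\Lambda>0$, so it also covers Euclidean matching with no dose constraint.

The idea is to show that the probability of *crossing* a shell is at most a constant times the probability of *ending* near that shell. A path ends only once, so the probabilities must decay geometrically. The comparison modifies the configuration locally, in the spirit of Burton and Keane (1989). It uses the "bonus" $W(G)-W(G-a)$ familiar from the cavity method (Aldous, 2001).

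Odd cycles prevent us from simply cutting the path at a chosen point. Instead, we pass to a minimal set of subjects that still influences $v$, which opens a hole in the configuration. We then slide a new subject out of the hole until it is just worth matching, and show that the path must end at this subject.

## 4 How far can an IV be strengthened?

Subjects whose doses lie in one window of length $\Lambda$ cannot be paired with each other. Define
$$m(x)=\sup_{a} P(a\le Z<a+\Lambda\mid X=x),\qquad q^*=\mathbb E\min\{1,\;2-2m(X)\}.$$

**Theorem 2 (The threshold and the limiting matched population).** *Suppose Condition 1 holds.*

*(a) Let $q<q^*$. Then $\mathcal M_N$ exists with probability tending to one, and there is a constant $\kappa^*\in(0,\infty)$ such that*
$$\max_i|X_{Ti}-X_{Ci}|\le\{1+o_P(1)\}(\kappa^*/N)^{1/p}.$$
*There are functions $\alpha_T,\alpha_C:\mathcal X\times\mathcal Z\to[0,1]$ such that, for every integrable $g(O)$,*
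$$\frac1I\sum_{i=1}^I g(O_{Ti})\xrightarrow{p}\mathbb E_T[g]:=\frac2q\,\mathbb E[\alpha_T(X,Z)g(O)],$$
*and likewise with $C$ in place of $T$. The covariate $X$ has the same law under $\mathbb E_T$ and $\mathbb E_C$.*

*(b) Let $q>q^*$. There is $c>0$ such that, with probability tending to one, every collection of $I$ disjoint compatible pairs has $I^{-1}\sum_i|X_{Ti}-X_{Ci}|^2\ge c$.*

Part (a) implies Assumptions 1 and 2 of Heng et al. (2019). Part (b) is an analogue for doses of the scarcity phenomenon in Sävje (2022).

**Remark 1.** The proof identifies $\alpha_T(x,z)$. It is the limiting probability that a point with dose $z$ is near in the priced matching of a spatially homogeneous Poisson process with intensity $\kappa^*\lambda(x,\cdot)$. Suppose $Z$ is independent of $X$. The retention probability at $x$ is then a strictly increasing function of the covariate density at $x$, by the monotonicity proved in Lemma 5. So sinks favor common covariate patterns even when doses are randomized. This is consistent with the NICU study, where the share of white mothers rose from about 70% to about 85% after strengthening (Heng et al., 2019; Chen et al., 2024).

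**Remark 2.** In practice the caliper is imposed by adding a penalty to the distance between incompatible subjects. For $q<q^*$, any fixed positive penalty gives the same match with probability tending to one. Indeed, $\mathcal M_N=\mathcal M(\hat r)$ for some $\hat r\to0$, and penalized pairs have negative weight at that price.

## 5 Bias due to residual imbalance after matching

### 5.1 The order of the imbalance

For a function $f$ of the covariates, let
$$\Delta_N(f)=\frac1I\sum_{i=1}^I\{f(X_{Ti})-f(X_{Ci})\}.$$
Bounding each term separately gives $O_P(N^{-1/p})$, which is negligible for inference only when $p=1$. The next theorem shows that the terms cancel.

**Theorem 3 (Second-order balance).** *Suppose Condition 1 holds, $q<q^*$, and $f$ has a Lipschitz gradient. For every $\eta>0$,*
$$\Delta_N(f)=O_P\big(N^{-2/p}+N^{-1/2-1/p+\eta}\big).$$

By locality, a subject's partner is chosen almost as it would be in a homogeneous population. There the partner is equally likely to lie in opposite directions.

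**Example 1 (Both restrictions are needed).** Let $X$ be uniform on $[0,1]^p$ and let $\Lambda=2$. Let $e:[0,1]^p\to[1/4,3/4]$ be smooth and constant near the boundary, and suppose $e-1/2$ takes both signs. Given $X$, let $Z$ be uniform on $[0,1]$ with probability $e(X)$ and uniform on $[3,4]$ otherwise. Condition 1 holds, and $q^*=2\,\mathbb E\min\{e(X),1-e(X)\}$. With probability tending to one, for some $c>0$:

- (a) If $q<q^*$ and $p\ge3$, then $\Delta_N(e)\ge cN^{-2/p}$.
- (b) If $q^*<q<2\min\{\mathbb Ee(X),1-\mathbb Ee(X)\}$, then $\mathcal M_N$ exists and $\Delta_N(f)\ge c$ for some smooth $f$.

### 5.2 Consequences for the Wald estimator

Consider the outcome model $R=\beta D+f(X)+\tilde\epsilon$ of Heng et al. (2019), where $\tilde\epsilon$ includes any unmeasured confounding and $D$ is binary. Let
$$\hat\beta=\frac{\sum_i(R_{Ti}-R_{Ci})}{\sum_i(D_{Ti}-D_{Ci})},\qquad \iota=\mathbb E_T[D]-\mathbb E_C[D].$$
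Let $V_i$ be the near-minus-far difference in $R-\beta D$, and let $t_N=\sum_iV_i/(\sum_iV_i^2)^{1/2}$.

**Corollary 1 (Validity of paired inference).** *Suppose Condition 1 holds, $q<q^*$ and $\iota\ne0$.*

*(a) If $f(X)$ and $\tilde\epsilon$ are integrable, then $\hat\beta-\beta\xrightarrow{p}(\mathbb E_T[\tilde\epsilon]-\mathbb E_C[\tilde\epsilon])/\iota$.*

*Suppose further that $f$ has a Lipschitz gradient and that the IV is valid, in the sense that $\mathbb E[\tilde\epsilon\mid X,Z]=0$. Suppose that $\mathbb E[\tilde\epsilon^2\mid X,Z]$ is bounded away from zero and $\mathbb E[\tilde\epsilon^4\mid X,Z]$ is bounded.*

*(b) If $p\le3$, then*
$$\sqrt I(\hat\beta-\beta)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{\mathbb E_T[\tilde\epsilon^2]+\mathbb E_C[\tilde\epsilon^2]}{\iota^2}\Big),\qquad t_N\xrightarrow{\mathcal L}\mathcal N(0,1),$$
*and the paired randomization test based on $\sum_iV_i$ has asymptotically correct level.*

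*(c) In Example 1 with $f=e$, the upper-tailed version of this test has asymptotic level above the nominal level when $p=4$. It rejects the true $\beta$ with probability tending to one when $p\ge5$.*

## 6 Discussion: the implications and some practical advice

Below the threshold $q^*$, strengthening contributes no limiting bias through the observed covariates. The limiting bias of the Wald estimator comes from unmeasured confounding alone, and it is well defined for the algorithm used in practice. Above the threshold, a larger sample cannot make the pairs close.

We draw three recommendations.

- The caliper and the number of sinks should be chosen together. The threshold depends only on the law of the dose given the covariates, so it can be assessed without outcomes.
- With four or more continuous covariates, matching should be followed by covariate adjustment. The standardized differences in a balance table tend to zero in this regime even when the test is invalid.
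- The retained cohort should be described, since sinks tilt it toward common covariate patterns.

Our results have limits. They treat a fixed dimension and a fixed squared distance, so estimated and rank-based distances are not covered. They say nothing about the critical case $q=q^*$ or about matching without sinks. The constant $c$ in Theorem 1 is not optimized.

# Supplementary Material: Proofs

## S.1: Preliminaries

Constants $C,c>0$ may change from line to line. We use two formulas for a Poisson process $G$ with finite intensity $\mu$ (Last and Penrose, 2017, Chapters 4 and 19). *Mecke's formula* states that, for $F\ge0$,
$$\mathbb E\sum_{S\subset G,\,|S|=k}F(S,G-S)=\frac1{k!}\int\mathbb E F(\{u_1,\dots,u_k\},G)\,\mu^k(du).$$
The *perturbation formula* states that, for bounded $\xi$ and $\mu_s=(1-s)\mu_0+s\mu_1$,
$$\frac{d}{ds}\mathbb E_{\mu_s}\xi(G)=\int\mathbb E_{\mu_s}[\xi(G+v)-\xi(G)]\,(\mu_1-\mu_0)(dv).$$

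We also use two elementary facts about matchings. Both remain true when some points earn a reward for being unmatched.

* **Flipping.** Each component of $M\triangle M'$ is a path or a cycle. Exchanging the edges of $M$ and $M'$ on one component gives two matchings with the same combined weight. Hence, when optima are unique, every component of $M(G)\triangle M(G-v)$ contains $v$.
* **Deleting.** If we delete a pair of an optimal matching, or a point that it leaves unmatched, the rest of the matching is optimal for the remaining points.

## S.2: Proof of Theorem 1

Let $\mu$ be the Poisson intensity. For a configuration $H$ containing $v$, put
$$B(H)=W(H)-W(H-v)\ge0.$$
For a new point $u$, let $d_H(u)$ be the vector from $x_u$ to the covariate of its partner in $M(H+u)$, with $d_H(u)=0$ if $u$ is unmatched.

**Lemma 1 (Passing requires influence).** *Let $G$ be generic, and let $U\subset\Omega_L$ be a Borel set at distance at least 1 from $x_v$. Then*
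$$\int_{U\times\mathcal Z}|d_G(u)-d_{G-v}(u)|\,\mu(du)\le C\sum_{a\in G:\ \operatorname{dist}(x_a,U)<1}|B(G)-B(G-a)|.$$

*Proof.* Fix a dose $z$, and let $b_a=W(G)-W(G-a)\ge0$. For $u=(x,z)$,
$$\varphi(x):=W(G+u)-W(G)=\max\Big\{0,\ \max_a\big(1-|x-x_a|^2-b_a\big)\Big\},\tag{1}$$
where $a$ ranges over points compatible with $z$. Thus $\nabla\varphi=2d_G(u)$ for almost every $x$. On $U$ we may drop every $a$ at distance 1 or more from $U$, including $v$. The same formula holds for $G-v$ with bonuses $b'_a\ge0$, and $b_a-b'_a=B(G)-B(G-a)$.

Change $b_a$ to $b_a'$ one point at a time. At the step for $a$, let $\varphi_0\ge0$ be the maximum of the other terms, and put $g(x)=1-|x-x_a|^2-\varphi_0(x)$. The function in (1) is then $\varphi_0+(g-b_a)_+$. Its gradient changes by $\pm\nabla g$ where $g$ lies between $b_a$ and $b'_a$, and is unchanged almost everywhere else.

Since $\varphi_0(x)+|x|^2$ is convex, $g$ is concave. For $s\ge0$ the set $\{g>s\}$ is therefore a convex subset of $\mathbb B(x_a,1)$, and its perimeter is at most that of the unit ball. By the coarea formula, the gradient changes by at most $C|b_a-b'_a|$ in $L^1(dx)$. Sum over $a$ and integrate over $z$. ∎

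Let $\mathcal E(H)$ be the set of points $u$ for which some optimal matching of $H+u$ and some optimal matching of $H+u-v$ disagree on whether $u$ is matched. If $H+u$ is generic, this says that the alternating path of $v$ in $H+u$ ends at $u$.

**Lemma 2 (Influence permits ending).** *Let $G$ be generic, and let $x_0\in\Omega$ satisfy $\mathbb B(x_0,7)\subset\{0<\rho<L\}$. Write $\mathbb B_s=\mathbb B(x_0,s)$. Then*
$$\sum_{a\in G\cap\mathbb B_1}|B(G)-B(G-a)|\le C\sum_{S\subset G\cap\mathbb B_7}|S|\;\mu\{\mathcal E(G-S)\cap\mathbb B_5\}.$$

*Proof.* Let $J$ be the union, over $a\in G\cap\mathbb B_1$, of the open intervals with endpoints $B(G)$ and $B(G-a)$. Fix $t\in J$ that is not the difference of the weights of two matchings of $G$. This excludes finitely many values, and $t>0$.

Give $v$ a reward $t$ when it is unmatched, and write $W_t$ and $M_t$ for the resulting optimum. For every $H\subset G$ containing $v$, the matching $M_t(H)$ is unique, and it matches $v$ exactly when $B(H)>t$. The *status* of a point means whether it is matched.

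*Step 1: opening a hole.* Let $G_0=G\setminus\mathbb B_3$. Since $t\in J$, the status of $v$ in $M_t(G_0+Y)$ is not the same for all $Y\subset G\cap\mathbb B_3$. Choose an inclusion-minimal $Y$ for which it differs from the status in $M_t(G_0)$. Put $M=M_t(G_0+Y)$.

No point of $Y$ is unmatched in $M$, and no two points of $Y$ are paired in $M$. Otherwise deleting them would leave the status of $v$ unchanged, contradicting minimality. So every point of $Y$ has its partner in $G_0$. It follows that $G_0+Y$ has no point within distance 2 of $x_0$.

*Step 2: clearing the surroundings.* Pick $y\in Y$, and put $M'=M_t(G_0+Y-y)$. By minimality, $v$ has different statuses in $M$ and $M'$. Hence $\gamma=M\triangle M'$ is a path from $y$ to $v$.

Delete from $G_0+Y$ every pair common to $M$ and $M'$ that meets $\mathbb B_6$, and every point of $\mathbb B_6$ that is unmatched in both. Call the result $H$, and keep the names $M,M'$ for the restricted matchings. Then:

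- $M=M_t(H)$ and $M'=M_t(H-y)$;
- every point of $H\cap\mathbb B_6$ lies on $\gamma$;
- $G\cap\mathbb B_1\subset G\setminus H\subset\mathbb B_7$.

Now also give $y$ the reward $\theta=W_t(H)-W_t(H-y)>0$ when it is unmatched. Write $\hat W$ for the optimum with both rewards. The $\hat W$-optimal matchings of $H$ are exactly $M$ and $M'$.

Let $\hat b_a=\hat W(H)-\hat W(H-a)\ge0$. Then $\hat b_y=\theta$. If $y'$ is the partner of $y$ in $M$, removing the pair $yy'$ from $M$ shows that $\hat b_{y'}\le1-\theta$. So some $y^*\in\{y,y'\}\subset\mathbb B_4$ has $\hat b_{y^*}\le1/2$.

*Step 3: inserting a point.* Take any triple $\tau=(x',x'',z)$ such that
$$x'\in\Omega\cap\mathbb B_1,\qquad x''\in\Omega\cap\mathbb B(x_{y^*},1/2),\qquad z\text{ is compatible with }z_{y^*}.$$
These triples have measure at least $A^{-3}$ under $dx'\,dx''\,\nu(dz)$. Define
$$\psi(x)=\max_{a\in H\text{ compatible with }z}\big(1-|x-x_a|^2-\hat b_a\big),$$
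so that $\hat W(H+(x,z))=\hat W(H)+\psi(x)_+$. We have $\psi(x')<0$ by Step 1, and $\psi(x'')>0$ by the choice of $y^*$. Hence $\psi(x)=0$ at some $x$ on the segment $[x',x'']$. Put $u=(x,z)$.

A point $a$ attaining the maximum at $x$ is within distance 1 of $x$. So it lies in $\mathbb B_6$, and therefore on $\gamma$. Let $M''$ consist of the pair $ua$ and a $\hat W$-optimal matching of $H-a$. Then $M$, $M'$ and $M''$ are all $\hat W$-optimal in $H+u$.

*Step 4: the path ends at $u$.* Let $M_1$ be whichever of $M,M'$ agrees with $M''$ on the status of $y$, and let $M_2$ be the other. We claim that $M_1$ and $M''$ disagree on the status of $v$.

Suppose not. Then the three points $u,v,y$ all have degree one in $M''\triangle M_2$, so this graph has a component $\gamma'$ that does not contain $u$. Flipping $\gamma'$ turns $M_2$ into a different $\hat W$-optimal matching of $H$, which must be $M_1$. Hence $\gamma'=\gamma$, and $a$ lies on $\gamma'$. But the edge $ua$ belongs to $M''\triangle M_2$, so $a$ lies in the component of $u$. This contradiction proves the claim.

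Put $H'=H$ if $M_1$ matches $y$, and $H'=H-y$ otherwise. Both $M_1$ and $M''$ are $W_t$-optimal in $H'+u$. The one that leaves $v$ unmatched is an ordinary optimal matching of $H'+u-v$. The other has weight larger by $t$, and is an ordinary optimal matching of $H'+u$. They disagree on the status of $u$. Therefore
$$B(H'+u)=t\quad\text{and}\quad u\in\mathcal E(H').\tag{2}$$
Moreover, $H'=G-S$ for a set $S\subset G\cap\mathbb B_7$ with $|S|\ge n_0:=|G\cap\mathbb B_1|$.

*Step 5: integrating.* Let $\Omega_0=\Omega\cap\mathbb B_5$. For $\tau=(x',x'',z)\in\Omega_0^2\times\mathcal Z$, let $\ell(S,\tau)$ be the length of $\{x\in[x',x'']:(x,z)\in\mathcal E(G-S)\}$.

By (1), the map $x\mapsto B(G-S+(x,z))$ is 4-Lipschitz. So, for fixed $S$ and $\tau$, the values of $t$ that can occur in (2) have Lebesgue measure at most $4\ell(S,\tau)$. For almost every $t\in J$, we have shown that (2) occurs with some $|S|\ge n_0$ for a set of triples of measure at least $A^{-3}$. Fubini's theorem gives
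$$A^{-3}n_0|J|\le4\sum_{S\subset G\cap\mathbb B_7}|S|\int\ell(S,\tau)\,d\tau.$$

For a Borel set $E\subset\Omega_0$ and $s\in[0,1]$, a change of variables in $x'$ or $x''$ gives
$$\iint_{\Omega_0^2}\mathbb 1_E\{(1-s)x'+sx''\}\,dx'dx''\le2^p\operatorname{vol}(\Omega_0)\operatorname{vol}(E).$$
The segments have length at most 10 and lie in the convex set $\Omega_0$, where $\mu$ has density at least $1/A$. Hence $\int\ell(S,\tau)\,d\tau\le C\mu\{\mathcal E(G-S)\cap\mathbb B_5\}$. Finally, the left side of the lemma is at most $n_0|J|$. ∎

*Proof of Theorem 1.* Write the alternating path as $v_0=v,v_1,v_2,\dots$. Fix $s$ with $9\le s\le L-10$, and let $\mathcal A_s$ be the event that the path meets $\{\rho\ge s+2\}$.

On $\mathcal A_s$, some even-indexed vertex has $\rho>s+1$. Truncate $\rho$ to the interval $[s,s+1]$ and add up its increments along the even-indexed vertices. An increment from $v_{j-1}$ to $v_{j+1}$ is nonzero only if $v_j$ lies in $U=\Omega\cap\{s-1<\rho<s+2\}$. The points $v_{j\pm1}$ are the partners of $v_j$ in $M(G)$ and $M(G-v)$. Therefore
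$$\mathbb 1_{\mathcal A_s}\le\sum_{j\text{ odd},\ v_j\in U}|x_{v_{j+1}}-x_{v_{j-1}}|\le\sum_{u\in G\cap U}|d_{G-u}(u)-d_{G-u-v}(u)|.$$
By Mecke's formula and Lemma 1,
$$P(\mathcal A_s)\le C\,\mathbb E\sum_{a\in G:\ s-2<\rho(x_a)<s+3}|B(G)-B(G-a)|.$$

Cover $\Omega\cap\{s-2<\rho<s+3\}$ by unit balls centered at a maximal 1-separated subset, and apply Lemma 2 at each center. By Mecke's formula, for any $F\ge0$,
$$\mathbb E\sum_{S\subset G\cap\mathbb B_7}|S|\,F(G-S)=\mu(\mathbb B_7)e^{\mu(\mathbb B_7)}\,\mathbb EF(G)\le C\,\mathbb EF(G).$$
By Mecke's formula again, $\mathbb E\mu\{\mathcal E(G)\cap\mathbb B_5\}$ is the probability that the path ends in $\mathbb B_5$. The balls $\mathbb B_5$ have bounded overlap and lie in $\{s-7<\rho<s+8\}$.

Let $\pi(s)$ be the probability that the path ends in $\{\rho\ge s\}$. We have shown that
$$\pi(s+8)\le P(\mathcal A_s)\le C\{\pi(s-7)-\pi(s+8)\}.$$
Thus $\pi(s+8)\le\frac{C}{1+C}\pi(s-7)$ for $9\le s\le L-10$. Iterating gives $\pi(L-17)\le Ce^{-cL}$. The probability in the theorem is at most $P(\mathcal A_{L-10})\le C\pi(L-17)$. Bounded values of $L$ are covered by enlarging $C$. ∎

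## S.3: Three consequences of locality

Fix a point $u=(0,z)$. A *local quantity* $\xi(G)$ is either a function of the partner of $u$ in $M(G+u)$ with $|\xi|\le1$, or the bonus $W(G+u)-W(G)$. Having no partner counts as a possible value of the partner.

**Lemma 3 (Comparison).** *Let $\mu,\mu'$ be intensities with densities in $[1/A,A]$ on bounded convex sets that contain $\mathbb B(0,L)$ and satisfy the volume condition of Theorem 1. Then*
$$|\mathbb E_\mu\xi-\mathbb E_{\mu'}\xi|\le C\int_{\mathbb B(0,L)\times\mathcal Z}e^{-c|x|}\,d|\mu-\mu'|+Ce^{-cL}.$$

*Proof.* Let $v$ satisfy $|x_v|\ge j$, and suppose the intensity obeys the stated bounds on the part of its convex set inside $\mathbb B(0,j)$. Let $\gamma_1,\gamma_2$ be the alternating paths of $u$ and $v$ in $G+u+v$. Let $\gamma_3$ be the alternating path of $v$ in $G+v$. Each includes its starting point.

Suppose $\gamma_1$ is disjoint from $\gamma_2$ and $\gamma_3$. Then adding $v$ does not change the partner of $u$. Flipping $\gamma_1,\gamma_2$ in $M(G+u+v)$ shows that
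$$W(G)\ge W(G+u)+W(G+v)-W(G+u+v).$$
Flipping $\gamma_1,\gamma_3$ in $M(G+v)$ gives the reverse inequality. So the bonus of $u$ is also unchanged.

If the paths are not disjoint, either $\gamma_1$ reaches $\{|x|\ge j/2\}$, or one of $\gamma_2,\gamma_3$ reaches $\{|x|\le j/2\}$. Apply Theorem 1 with $\rho=|x|-1$ and with $\rho=j-|x|$, conditioning on the points outside the relevant annulus. This gives $\mathbb E|\xi(G+v)-\xi(G)|\le Ce^{-cj}$.

Now use the perturbation formula. First remove the intensity outside $\mathbb B(0,L)$, one unit shell at a time from the outside inward. This changes each expectation by at most $C\sum_{k\ge0}(L+k+1)^pe^{-c(L+k)}$. Then interpolate between the two intensities inside the ball, taking $j=|x_v|$. ∎

For a spatially homogeneous intensity $\omega(z')\,dx\,\nu(dz')$ on $\mathbb B(0,L)$, Lemma 3 shows that $\mathbb E\xi$ has a limit $\bar\xi(z;\omega)$ as $L\to\infty$. The limit is Lipschitz in $\omega$ while $\omega$ stays bounded away from zero and infinity.

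From now on Condition 1 holds. Let $\mathbb E^\circ$ refer to a sample whose size is Poisson with mean $N$, matched by $\mathcal M(r)$. Write $\kappa=Nr^p$. All bounds are uniform for $\kappa$ in a compact subset of $(0,\infty)$.

Insert a subject at $(x,z)$, center the coordinates there, and divide them by $r$. The rescaled intensity at $(x',z')$ is $\kappa\lambda(x+rx',z')$, and the rescaled support satisfies the volume condition by convexity. Lemma 3 gives
$$|\mathbb E^\circ\xi-\bar\xi(z;\kappa\lambda(x,\cdot))|\le C\big\{r+e^{-c\operatorname{dist}(x,\partial\mathcal X)/r}\big\}.\tag{3}$$
The right side has integral $O(r)$ over $\mathcal X$.

A *pair sum* is a statistic $F(r)=\sum_ih_r(X_{Ti},Z_{Ti},X_{Ci},Z_{Ci})$ over the pairs of $\mathcal M(r)$, where $h_r$ is uniformly bounded on pairs of length at most $r$.

**Lemma 4 (Concentration).** *For a sample of exactly $N$ subjects, and all $\eta,k>0$,*
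$$P\{|F(r)-\mathbb E^\circ F(r)|>N^{1/2+\eta}\}=O(N^{-k}).$$

*Proof.* First consider the Poisson sample. Cut the rescaled support into $O(N)$ unit cubes, and let $F_{-j}$ be the value of $F$ with cube $j$ emptied.

Remove the points of cube $j$ one at a time. Let $L_j$ be the greatest distance from the cube reached by the resulting alternating paths. Theorem 1, applied conditionally on the cube's contents, and a union bound give $P(L_j\ge L)\le Ce^{-cL}$. If $n_j(L)$ counts the points within distance $L$ of the cube, then $|F-F_{-j}|\le Cn_j(L_j)^2$. By the Cauchy–Schwarz inequality, every moment of $F-F_{-j}$ is bounded.

Reveal the cubes in order. The $j$th martingale difference of $F$ has $L^k$ norm at most $2\|F-F_{-j}\|_k$. Burkholder's inequality gives $\|F-\mathbb E^\circ F\|_k\le C_k\sqrt N$ for every $k\ge2$, and Markov's inequality gives the claim for the Poisson sample. Conditioning on the sample size being $N$ multiplies probabilities by at most $C\sqrt N$. ∎

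Let $\bar\alpha_T$ and $\bar\alpha_C$ be the limits $\bar\xi$ for the indicators that $u$ is near and far. By Mecke's formula and (3), the expected number of pairs is $N\{Q(\kappa)/2+O(r)\}$, where
$$Q(\kappa)=2\,\mathbb E\,\bar\alpha_T(Z;\kappa\lambda(X,\cdot)).$$

**Lemma 5 (From prices to sinks).** *The function $Q$ is continuous and strictly increasing. For $q<q^*$, there is a unique $\kappa^*$ with $Q(\kappa^*)=q$. Given a pair sum $F$ and $\eta>0$, there is a random $\hat r$ with $N\hat r^p\xrightarrow{p}\kappa^*$ such that, with probability tending to one,*
$$\mathcal M_N=\mathcal M(\hat r)\quad\text{and}\quad|F(r)-\mathbb E^\circ F(r)|\le N^{1/2+\eta}\ \text{ at } r=\hat r.$$

*Proof. The function $Q$.* Continuity follows from Lemma 3. A matched subject has a neighbor within distance $r$, so $Q(\kappa)\le C\kappa$.

Let $r<r'$ correspond to $\kappa<\kappa'$, and join compatible subjects within distance $r'$. Both priced problems split over the components of this graph. In each component the number of pairs is nondecreasing in the price, as one sees by adding the two optimality inequalities. A component consisting of one edge with length in $(r,r')$ gains a pair. The expected number of such components is at least $cN$, so $Q(\kappa')>Q(\kappa)$.

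Next, cut $\mathcal X$ into cubes of side $\varepsilon r$, ignoring those that cross its boundary. Suppose a cube holds $n$ subjects, and let $n_w$ be the largest number of them in a dose window $[a,a+\Lambda)$. Put $s=\max(\lceil n/2\rceil,n_w)$. Sort the doses and pair the $j$th with the $(j+s)$th. This gives $n-s$ disjoint compatible pairs.

By the Dvoretzky–Kiefer–Wolfowitz inequality and the Lipschitz condition, for $\kappa\varepsilon^p\ge1$ the expected total number of these pairs is at least
$$\tfrac N2\{q^*-C(\kappa\varepsilon^p)^{-1/2}-o(1)\},$$
with $C$ independent of $\kappa$ and $\varepsilon$. Each has weight at least $(1-p\varepsilon^2)r^2$, while each pair of $\mathcal M(r)$ has weight at most $r^2$. Letting $\kappa\to\infty$ and then $\varepsilon\to0$ gives $\lim_{\kappa\to\infty}Q(\kappa)\ge q^*$. Hence $\kappa^*$ exists and is unique.

*The interval of prices.* Let $C_j$ be the least total squared distance of $j$ compatible pairs. Take optimal matchings with $j-1$ and $j+1$ pairs, and flip one component in which the larger matching has one more edge. This gives two distinct matchings with $j$ pairs and combined cost $C_{j-1}+C_{j+1}$.

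So $C_j$ is convex in $j$, and $\mathcal M(r)=\mathcal M_N$ whenever $r^2$ lies in
$$\mathcal T=(C_I-C_{I-1},\ C_{I+1}-C_I).$$
The same argument shows that the length of $\mathcal T$ is at least the cost gap between the best and second-best matchings with $I$ pairs. Apply Lemma 4 to the number of pairs at $\kappa^*\pm\varepsilon$. With probability tending to one, $C_{I+1}$ is finite and $\mathcal T$ lies between the two corresponding prices.

Suppose the gap is at most $\delta$. Then some subject $n$ has two options, each a partner or no partner, whose best total costs differ by at most $\delta$. With the other data fixed, the best cost is $c_j+|X_n-X_j|^2$ for partner $j$, and is constant in $X_n$ for no partner. So $X_n$ lies in a slab of width $\delta/|X_j-X_{j'}|$, or in a shell of volume at most $C\sqrt\delta$.

With probability tending to one, all covariates are at least $N^{-3}$ apart. A union bound shows that the gap is at most $\delta$ with probability at most $o(1)+CN^3(N^3\delta+\sqrt\delta)$. Taking $\delta=N^{-7}$, the length of $\mathcal T$ exceeds $N^{-7}$ with probability tending to one.

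*Choosing the price.* Among prices $r^2$ with $\kappa\in[\kappa^*/2,2\kappa^*]$, those at which the deviation of $F$ exceeds $N^{1/2+\eta}$ have expected Lebesgue measure $O(N^{-8})$, by Lemma 4. With probability tending to one they do not cover $\mathcal T$. Choose $\hat r^2\in\mathcal T$ outside them. ∎

## S.4: Proof of Theorem 2

(a) Existence and the bound on distances follow from Lemma 5, since the pairs of $\mathcal M(\hat r)$ have length at most $\hat r$. Set
$$\alpha_T(x,z)=\bar\alpha_T(z;\kappa^*\lambda(x,\cdot)),\qquad\alpha_C(x,z)=\bar\alpha_C(z;\kappa^*\lambda(x,\cdot)).$$

Let $g(x,z)$ be bounded, and take $F(r)=\sum_ig(X_{Ti},Z_{Ti})$. By Mecke's formula and (3),
$$N^{-1}\mathbb E^\circ F(r)=\mathbb E[\bar\alpha_T(Z;\kappa\lambda(X,\cdot))g(X,Z)]+O(r).$$
The main term is continuous in $\kappa$, so Lemma 5 gives the stated limit.

For bounded $g(O)$, apply this to $\mathbb E[g\mid X,Z]$. The match depends only on the covariates and doses, so the remainder is $O_P(N^{-1/2})$ by the conditional Chebyshev inequality. For integrable $g$, truncate at level $K$. The error is at most $I^{-1}\sum_n|g(O_n)|\mathbb 1\{|g(O_n)|>K\}$, whose mean is small for large $K$.

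The far group is treated in the same way. For Lipschitz $f$ we have $\Delta_N(f)\xrightarrow{p}0$, so the two limiting laws of $X$ agree.

(b) Cut $\mathcal X$ by a fixed grid of side $\delta$. For a cell $K$, let $m_K=\sup_aP(a\le Z<a+\Lambda\mid X\in K)$, and put
$$q_\delta=\sum_KP(X\in K)\min\{1,2-2m_K\}.$$
By Condition 1, $q_\delta\to q^*$ as $\delta\to0$. Choose $\delta$ with $q_\delta<q$.

Every compatible pair includes a subject outside any given dose window. So at most $N\{q_\delta/2+o_P(1)\}$ disjoint compatible pairs lie within cells. With probability tending to one, every collection of $I$ pairs therefore has at least $(q-q_\delta)N/3$ pairs that cross the grid.

Choose $\varepsilon>0$ so that, with probability tending to one, fewer than $(q-q_\delta)N/6$ subjects are within $\varepsilon$ of a grid hyperplane. Then at least $(q-q_\delta)N/6$ pairs are longer than $\varepsilon$. ∎

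## S.5: Proof of Theorem 3

Let $S(r)=\sum_i\{f(X_{Ti})-f(X_{Ci})\}$ over $\mathcal M(r)$. Then $S(r)/r$ is a pair sum. Let $d$ be the rescaled displacement from a subject inserted at $(x,z)$ to its partner. Mecke's formula and Taylor's theorem give
$$\mathbb E^\circ S(r)=-Nr\int\nabla f(x)^\top\,\mathbb E^\circ[d\,\mathbb 1\{\text{near}\}]\,\lambda(x,z)\,dx\,\nu(dz)+O(Nr^2).$$

Each coordinate of $d\,\mathbb 1\{\text{near}\}$ is a local quantity. Under a homogeneous intensity on a ball, reflecting the covariates through the center preserves the law of the configuration and all doses, and reverses $d$. So the corresponding $\bar\xi$ is zero.

By (3), the integral is $O(r)$, and hence $\mathbb E^\circ S(r)=O(Nr^2)$. Lemma 5 gives
$$I|\Delta_N(f)|\le CN\hat r^2+\hat rN^{1/2+\eta}$$
with probability tending to one. Since $\hat r=O_P(N^{-1/p})$, the theorem follows. ∎

## S.6: Proof of the claims in Example 1

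Every compatible pair has one low dose and one high dose, and the low-dose subject is near.

(a) Let $b_T(x)$ and $b_C(x)$ be the expected rescaled bonuses of a low-dose and a high-dose subject inserted at $x$. By (1), their expected displacements in the original coordinates are $r^2\nabla b_T/2$ and $r^2\nabla b_C/2$. For a pair of length at most $r$,
$$e(x_T)-e(x_C)=\tfrac12\{\nabla e(x_T)+\nabla e(x_C)\}^\top(x_T-x_C)+O(r^3).$$
Take $f=e$, apply Mecke's formula to each gradient term, and integrate by parts. Since $\nabla e$ vanishes near the boundary,
$$\frac{\mathbb E^\circ S(r)}{Nr^2}=\frac14\int\big[b_T\operatorname{div}(e\nabla e)-b_C\operatorname{div}\{(1-e)\nabla e\}\big]dx+O(r).$$

Let $\chi(s)$ be the limiting homogeneous bonus of a subject whose own type has intensity $\kappa s$, when the other type has intensity $\kappa(1-s)$. It is Lipschitz on $[1/4,3/4]$. By (3), we may replace $b_T$ by $\chi(e)$ and $b_C$ by $\chi(1-e)$ with error $O(r)$. Integrating by parts again,
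$$\frac{\mathbb E^\circ S(r)}{Nr^2}=-\frac14\int|\nabla e|^2\{e\,\chi'(e)+(1-e)\,\chi'(1-e)\}\,dx+O(r).\tag{4}$$

In a bipartite assignment problem, adding a point cannot raise the bonus of a point on the same side, and cannot lower the bonus of a point on the other side (Shapley, 1962). Moreover, adding a point of the other type within distance $1/2$ raises the bonus by at least $3/4$ if no other point lies within distance 2. The perturbation formula therefore gives $\chi'\le-c<0$ almost everywhere, uniformly for $\kappa$ near $\kappa^*$.

So (4) is bounded below by a positive constant for large $N$. For $p\ge3$ and small $\eta$, we have $rN^{1/2+\eta}=o(Nr^2)$. Lemma 5 now gives $\Delta_N(e)\ge cN^{-2/p}$ with probability tending to one.

(b) With probability tending to one there are more than $I$ subjects of each type, so $\mathcal M_N$ exists. Let $f_0=\mathbb 1\{e>1/2\}$. The number of low-dose subjects with $f_0=0$, plus the number of high-dose subjects with $f_0=1$, is $N\{q^*/2+o_P(1)\}$. Hence
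$$\Delta_N(f_0)\ge(q-q^*)/q-o_P(1).$$
Choose a smooth $f$ with $\mathbb E|f(X)-f_0(X)|<(q-q^*)/4$. Replacing $f_0$ by $f$ changes $\Delta_N$ by at most $(q-q^*)/(2q)+o_P(1)$. ∎

## S.7: Proof of Corollary 1

We have
$$\hat\beta-\beta=\frac{\Delta_N(f)+I^{-1}\sum_i(\tilde\epsilon_{Ti}-\tilde\epsilon_{Ci})}{I^{-1}\sum_i(D_{Ti}-D_{Ci})}.$$
Part (a) follows from Theorem 2(a).

For (b) and (c), let $\sigma^2=\mathbb E_T[\tilde\epsilon^2]+\mathbb E_C[\tilde\epsilon^2]$. Given the covariates and doses, the differences $\tilde\epsilon_{Ti}-\tilde\epsilon_{Ci}$ are independent, with mean zero and bounded fourth moments. Their average conditional variance tends to $\sigma^2$ by Theorem 2(a). By Lyapunov's theorem, $I^{-1/2}\sum_i(\tilde\epsilon_{Ti}-\tilde\epsilon_{Ci})$ is asymptotically $\mathcal N(0,\sigma^2)$.

The within-pair differences in $f$ tend to zero uniformly, so $I^{-1}\sum_iV_i^2\xrightarrow{p}\sigma^2$. Also $\max_iV_i^2/I\xrightarrow{p}0$. Hence the distribution of $t_N$ under random sign changes is asymptotically standard normal.

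The remaining term in $I^{-1/2}\sum_iV_i$ is $\sqrt I\,\Delta_N(f)$. For $p\le3$ it tends to zero by Theorem 3, which proves (b). In Example 1 it is at least $cN^{1/2-2/p}$ with probability tending to one. This is a positive constant for $p=4$ and diverges for $p\ge5$, which proves (c). ∎
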